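# Exact worst-case divergence rates of policy iteration based deterministic Q-learning under arbitrarily small actuator errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Policy iteration based Q-learning is preferred to value iteration because each of its iterative control laws is stabilizing. This paper determines how unstable these laws can become under arbitrarily small actuator errors. The system, utility and initial law are assumed continuous, the utility is at least $|x|^2+c|u|^2$, and the initial cost is at most $\gamma|x|^2$. With $\theta=1-1/\gamma$, the growth factor of the $i$th law under vanishing errors is at most $\sigma_i=\sqrt{\theta/(1-\theta^{i+1})}$. We prove that this bound is exact whenever $i\ge2$ and $\sigma_i>1$, a range of about $\gamma\ln\gamma$ iterations. Every rate in $(1,\sigma_i)$ occurs in a single-input linear quadratic problem of dimension $3(i+1)$, started from a suitable nonlinear law that is smooth away from the origin. There, uniform actuator noise of any positive amplitude causes exponential divergence with probability one, from every initial state. For $\gamma\ge5$, value iteration has a strictly smaller worst-case growth factor on linear quadratic problems throughout this range, and it becomes stabilizing within about half as many iterations.

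**Keywords** adaptive dynamic programming, Q-learning, policy iteration, value iteration, robustness, lower bounds, optimal control

## 1 Introduction

Iterative adaptive dynamic programming has two main forms, value iteration and policy iteration. Value iteration can start from zero, but its intermediate control laws may be unstable. Policy iteration requires an admissible initial law and in return keeps the closed loop stable [1]. Wei and Liu [2] carried this property over to deterministic Q-learning, starting from an arbitrary admissible law, so that the iterates could be used before convergence. Heydari [3] compared the speeds of the two methods. Granzotto et al. [4] obtained stability estimates that are uniform in the iteration index, and showed that a tie at one iteration can leave the next without a minimizer.

In [2], the control is produced by an action network, so an iterate is never applied exactly. Robustness of policy iteration and of a regularized variant is studied in [4], and robustness of the late iterates of an incremental scheme in [5]. Errors in the iteration with linear laws are treated in [6]. Loss of robustness as such is a known phenomenon: model predictive control can be stable with no margin [7], whereas a continuous Lyapunov function supplies one [8]. These results do not say how fast an iterate can diverge under small errors, for how many iterations this can last, or whether it can happen in a linear quadratic (LQ) problem.

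This paper answers the three questions under Assumption 1 below. First, the growth factor of the $i$th iterate under vanishing errors is bounded by $\sigma_i$. Second, a smaller bound is proved for value iteration on LQ problems with $\gamma\ge5$. Next comes the main result, Theorem 3: for $i\ge 2$ and $\sigma_i>1$, the bound cannot be improved, even for LQ problems and random errors. The plant is a delay line whose optimal control is zero, and the initial law is nonlinear and specially constructed. Thus, in the worst case over LQ problems and initial laws, arbitrarily small errors reverse the stability ranking of the two methods. Finally, the bounds are evaluated numerically.

Several ingredients are borrowed. Lemma 1 is an estimate of the kind used to find stabilizing horizons in model predictive control [9–11], where the threshold $\gamma\ln\gamma$ also appears. Theorem 2 uses a standard argument for the Kantorovich inequality. Our construction contains a version of the familiar chain on which policy iteration corrects one state per iteration; see, e.g., [12]. Chen and Agazzi [13] showed that nonlinear laws can create a different difficulty in LQ problems, namely local minima for policy gradient methods.

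## 2 Problem formulation

Consider the system and performance index

$$x_{k+1}=F(x_k,u_k),\qquad \sum_{k=0}^\infty U(x_k,u_k),\qquad x_k\in\mathbb R^L,\ u_k\in\mathbb R^m. \tag{1}$$

Let $V^*$ be the optimal cost, and let $V_i$ be the cost of a control law $v_i$.

**Assumption 1.** The functions $F$, $U$ and $v_0$ are continuous. For some $c>0$ and $\gamma>1$, and for all $x,u$,
$$U(x,u)\ge |x|^2+c|u|^2,\qquad V_0(x)\le\gamma|x|^2 .$$

The problem is called LQ if $F$ is linear and $U$ is a quadratic form. The initial law of an LQ problem need not be linear.

The algorithm of [2] is

$$Q_i(x,u)=U(x,u)+V_i(F(x,u)),\qquad v_{i+1}(x)\in\arg\min_u Q_i(x,u). \tag{2}$$

A *run* is an infinite sequence of laws satisfying (2) at every state, with ties resolved in any way.

Write $TW(x)=\inf_u\{U(x,u)+W(F(x,u))\}$. Value iteration from zero generates $J_i=T^i0$. Its $i$th law $\hat v_i$ minimizes $U(x,u)+J_{i-1}(F(x,u))$. Both $v_i$ and $\hat v_i$ are thus obtained after $i$ minimizations.

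With actuator errors $d_k$, a law $v$ produces

$$x_{k+1}=F(x_k,v(x_k)+d_k). \tag{3}$$

**Definition 1.** The *growth factor of $v$ under vanishing errors* is
$$\chi(v)=\sup_{x_0}\ \limsup_{k\to\infty}\Big(\lim_{\varepsilon\downarrow0}\ \sup_{|d_0|,\dots,|d_{k-1}|\le\varepsilon}|x_k|\Big)^{1/k}.$$

The error bound tends to zero first, so growth measured by $\chi$ cannot be removed by a more accurate actuator. Throughout, let

$$\theta=1-\frac1\gamma,\qquad \sigma_i^2=\frac{\theta}{1-\theta^{i+1}},\qquad N_\gamma=\frac{\ln\gamma}{\ln(1/\theta)}. \tag{4}$$

Then $\sigma_i>1$ exactly when $i+1<N_\gamma$, and $N_\gamma\sim\gamma\ln\gamma$ as $\gamma\to\infty$.

## 3 Upper bounds on the growth factors

### 3.1 Policy iteration

We begin with the nominal properties of the iterates.

**Lemma 1.** Under Assumption 1, for $i\ge0$,

$$(1-\theta^{i+1})\,T^iV_0\le J_{i+1}\le V^*\le T^iV_0, \tag{5}$$

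and $V_0$ and $V^*$ are continuous. In every run, $V_{i+1}\le TV_i\le V_i$, and each error-free closed loop satisfies

$$|x_k|^2\le\gamma\theta^k|x_0|^2. \tag{6}$$

*Proof.* The choice $u=v_i(x)$ gives $TV_i\le V_i$. Hence
$$U(x,v_{i+1}(x))+TV_i(F(x,v_{i+1}(x)))\le TV_i(x),$$
and summation along a trajectory gives $V_{i+1}\le TV_i$. Since $U\ge V_i/\gamma$, the function $V_i$ contracts by the factor $\theta$ along its own closed loop. This proves (6).

For (5), take any controls $u_0,\dots,u_i$, with stage costs $c_0,\dots,c_i$. Set $E_k=T^iV_0(x_0)-\sum_{j<k}c_j$. For $k\le i$ we have $T^iV_0\le T^kV_0$, so
$$E_k\le V_0(x_k)\le\gamma c_k .$$
Therefore $E_{k+1}=E_k-c_k\le\theta E_k$, and $\sum_{j\le i}c_j\ge(1-\theta^{i+1})E_0$. This is the first inequality of (5). The other two are immediate.

The partial sums defining $V_0$ are continuous, and their tails are at most $\gamma\theta^k|x|^2$. So $V_0$ is continuous. Each $T^iV_0$ is continuous, because the minimizations can be restricted, locally in $x$, to a compact set of controls. By (5), these functions converge locally uniformly to $V^*$. ∎

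In particular, $v_0$ is admissible in the sense of [2].

**Theorem 1.** Under Assumption 1, every run satisfies
$$\chi(v_0),\ \chi(v_1)\le\sqrt\theta,\qquad \chi(v_i)\le\sigma_i\quad(i\ge2).$$
For an LQ problem and $i\ge1$, there is also a constant $C$ such that (3) with $v=v_i$ satisfies

$$\sqrt{V^*(x_{k+1})}\le\sigma_i\sqrt{V^*(x_k)}+C|d_k|. \tag{7}$$

*Proof.* Suppose that $v$ is locally bounded, that $W\ge|x|^2$ is continuous, and that

$$W(F(x,v(x)))\le s^2W(x)\quad\text{for all }x. \tag{8}$$

The function $W\circ F$ is uniformly continuous on compact sets. Induction on $k$ therefore gives $\lim_{\varepsilon\downarrow0}\sup W(x_k)\le s^{2k}W(x_0)$, so $\chi(v)\le s$.

Every $v_i$ is locally bounded, since $c|v_i(x)|^2\le\gamma|x|^2$. For $i=0,1$, inequality (8) holds with $W=V_0$ and $s^2=\theta$. For $i\ge1$, put $x^+=F(x,v_i(x))$. Lemma 1 gives
$$V^*(x^+)\le V_{i-1}(x^+)=TV_{i-1}(x)-U(x,v_i(x))\le\theta\,TV_{i-1}(x)\le\theta\,T^iV_0(x)\le\sigma_i^2V^*(x).$$
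This is (8) with $W=V^*$. In an LQ problem $\sqrt{V^*}$ is a norm, and the triangle inequality gives (7). ∎

### 3.2 Comparison with value iteration

**Theorem 2.** Under Assumption 1, $\chi(\hat v_{i+2})\le\sigma_i$ for $i\ge0$. For an LQ problem and $i\ge2$,

$$\chi(\hat v_i)\le\hat\sigma_i,\qquad \hat\sigma_i^2=\theta+\frac{\theta^{2i-2}}{4(1-\theta^{i-1})}. \tag{9}$$

If $\gamma\ge5$, then $\hat\sigma_i<\sigma_i$ for all $i\ge2$, and $\hat\sigma_i<1$ for all $i\ge N_\gamma/2+1$.

*Proof.* The laws $\hat v_i$ are locally bounded, so it suffices to check (8) with $W=V^*$. For $x^+=F(x,\hat v_{i+2}(x))$, inequality (5) gives
$$(1-\theta^{i+1})V^*(x^+)\le J_{i+1}(x^+)\le V^*(x)-|x|^2\le\theta V^*(x).$$
This proves the first claim.

In the LQ case, let $\delta=\theta^{i-1}$. The quadratic forms $Q^*=U+V^*\circ F$ and $\hat Q=U+J_{i-1}\circ F$ satisfy $(1-\delta)Q^*\le\hat Q\le Q^*$. We denote the associated bilinear forms by square brackets.

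Let $u^*$ be the optimal law, and put $z=(x,\hat v_i(x))$ and $y=(0,\hat v_i(x)-u^*(x))$. The optimality conditions give
$$\hat Q[z,y]=0,\qquad Q^*[z,y]=Q^*(y),\qquad Q^*(z)=V^*(x)+Q^*(y).$$
Consequently,
$$(1-\tfrac\delta2)Q^*(y)=\big((1-\tfrac\delta2)Q^*-\hat Q\big)[z,y]\le\tfrac\delta2\sqrt{Q^*(z)Q^*(y)} .$$
It follows that $Q^*(z)\le\big(1+\frac{\delta^2}{4(1-\delta)}\big)V^*(x)$. Subtracting $U(z)\ge V^*(x)/\gamma$ proves (9).

Now let $\gamma\ge5$, so that $\theta\ge4/5$. The ratio
$$\frac{\hat\sigma_i^2-\theta}{\sigma_i^2-\theta}=\frac{\theta^{i-4}(1-\theta^{i+1})}{4(1-\theta^{i-1})}$$
equals $(1+\theta+\theta^2)/(4\theta^2)<1$ for $i=2$, and it is at most $5/8$ for $i\ge3$. Finally, $i\ge N_\gamma/2+1$ gives $\delta\le\gamma^{-1/2}$. Then $\gamma\delta^2\le1<4(1-\delta)$, which implies $\hat\sigma_i<1$. ∎

## 4 A matching lower bound for linear quadratic problems

Fix $\gamma>1$, an integer $N\ge2$, and a number $\lambda$ with $1<\lambda<\sigma_N$. Put $n=N+1$ and $L=3n$. In this section $x_j$ denotes a coordinate, and the state at time $k$ is $x(k)$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

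### 4.1 Construction of the system and the initial control law

The system is a delay line with positive diagonal weights:

$$F(x,u)=S_ux:=(u,x_1,\dots,x_{L-1}),\qquad U(x,u)=\sum_{j=1}^Lq_jx_j^2+ru^2. \tag{10}$$

Let $P_j=\sum_{l\ge j}q_l$ and $R=r+P_1$. An input sequence has cost $\sum_jP_jx_j^2+R\sum_ku_k^2$. Hence $u^*=0$ and $V^*(x)=\sum_jP_jx_j^2$.

Write $V_i=V^*+Re_i$, so that $e_i(x)$ is the sum of the squared inputs of $v_i$ starting from $x$. Whatever the weights, (2) becomes

$$v_{i+1}(x)\in\arg\min_u\{u^2+e_i(S_ux)\}. \tag{11}$$

In every run $0\le e_{i+1}\le e_i$, as in Lemma 1.

The idea of the construction is as follows. A block of positive inputs creates a fictitious debt, which the initial law pays with a negative input. The debt would expire if ignored, but policy iteration discovers this only one step per iteration. An input in a certain narrow interval reverses the sign of the interest, and then the discovery is immediate. From the second iteration on, the algorithm therefore aims at the cheapest point of this interval. A near miss creates a larger debt, and the attempt is repeated at a larger amplitude.

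**Parameters.** Define reference weights
$$\bar q_j=\theta^{j-1}(1-\theta/\lambda^2)\quad(j<n),\qquad \bar q_n=\theta^{n-1}.$$
Put $\bar P_j=\sum_{l=j}^n\bar q_l$ and $s_j=\gamma\bar q_j-\bar P_j$. Summing geometric series gives

$$s_j=\gamma\theta^n(1-\lambda^{-2})\quad(j<n),\qquad s_n=\gamma\theta^n, \tag{12}$$

and, because $\lambda<\sigma_N$,
$$\lambda^2\bar P_1=\gamma\theta^n-\gamma\big(\theta-\lambda^2(1-\theta^n)\big)<\gamma\theta^n .$$
We can therefore choose $\mu>1$ with

$$\mu^{5n}<\lambda^2,\qquad \mu^{3n}\lambda^2\bar P_1<\gamma\theta^n. \tag{13}$$

**Accepted inputs.** Take any $\eta>0$ and define
$$g(x)=\lambda\max\{|x_1|,\ (\lambda/\mu)^n|x_{n+1}|\},\qquad w(x)=\frac{\eta}{1+x_1^2}.$$
An input $u$ is *accepted* at $x$ if $g(x)\le u\le g(x)+w(x)$, and *rejected* otherwise.

Let $\varphi(u,x)$ be the product $(u-g(x))(u-g(x)-w(x))$, clipped to $[-1,1]$. It is nonpositive exactly for accepted inputs. Define $\varphi_1,\dots,\varphi_n$ and $\rho$ by
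$$\varphi_1(S_ux)=\varphi(u,x),\qquad \varphi_{j+1}(S_ux)=\varphi_j(x),\qquad \rho(x)=\mu^{\min_{j\le n}\varphi_j(x)} .$$
Here $\varphi_j$ is a continuous function of $x_j$, $x_{j+1}$ and $x_{j+n+1}$. Thus $\rho$ depends only on the first $2n+1$ coordinates.

**Debts.** For $0\le k<n$, let
$$a_k(x)=\Big(\min_{1\le j\le n}\lambda^{j-1}x_{k+j}\Big)_+ .$$
Set $B_i=0$ for $i\ge n$. For $i=n-1,\dots,0$, define

$$B_i(S_ux)=\max\Big\{\lambda^2\mu^{2n}a_0(S_ux)^2,\ \ \rho(x)\big(B_{i+1}(x)-u_-^2\big)_+\Big\}. \tag{14}$$

By downward induction, $B_i$ depends only on the first $3n-i$ coordinates, so (14) defines a function on $\mathbb R^L$. The same induction shows that $B_i$ is continuous and that $B_{i+1}\le B_i$. For every $i\ge0$,

$$B_i(S_ux)\ge\rho(x)\big(B_{i+1}(x)-u_-^2\big)_+,\quad\text{with equality if }u\le0. \tag{15}$$

We will repeatedly use the following elementary fact.

**(M)** Let $b\ge0$ and $\alpha>0$, and consider $u^2+\alpha(b-u_-^2)_+$. If $\alpha>1$, its minimum is $b$, attained only at $u=-\sqrt b$. If $\alpha\le1$, its minimum is $\alpha b$, attained at $u=0$, and only there if $\alpha<1$.

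**Lemma 2.** (a) If $B_0(x)>0$, then $g(x)>0$, and $g(S_ux)^2>\mu B_0(x)$ for every $u$.

(b) There are positive weights $q_j,r$, independent of $\eta$, and a constant $c'>0$ such that
$$V^*(x)+RB_0(x)\le\gamma\sum_jq_jx_j^2-c'|x|^2 .$$

*Proof.* Since $a_{k+1}(S_ux)=a_k(x)$ and $\rho\le\mu$, expanding (14) gives

$$\mu B_0(x)\le\lambda^2\mu^{3n}\max_{0\le k<n}a_k(x)^2. \tag{16}$$

(a) If $B_0(x)>0$, some $a_k(x)$ is positive. Then $x_n>0$, and at least one of $x_1,x_{n+1}$ is positive, so $g(x)>0$. Moreover, $a_k(x)\le\lambda^{n-1}x_n$ for every $k$. By (13) and (16),
$$\mu B_0(x)\le\lambda^{2n}\mu^{3n}x_n^2<\lambda^{2n+2}\mu^{-2n}x_n^2\le g(S_ux)^2 .$$

(b) For each $k<n$, (12) gives
$$\sum_{j=1}^ns_jx_j^2\ \ge\ a_k(x)^2\sum_{j=k+1}^ns_j\lambda^{-2(j-k-1)}=\gamma\theta^na_k(x)^2 .$$
By (13) and (16), there is an $\alpha<1$ with $\bar P_1B_0(x)\le\alpha\sum_{j\le n}s_jx_j^2$.

Choose $q_j=\bar q_j$ for $j\le n$, $q_j=t\theta^j$ for $j>n$, and $r=t$, where $t>0$. For $j>n$ we have $\gamma q_j-P_j>0$, since the geometric sum is finite. As $t\to0$, we have $R\to\bar P_1$ and $\gamma q_j-P_j\to s_j>0$ for $j\le n$. Any sufficiently small $t$ therefore works. ∎

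The continuous law $-\sqrt{B_0}$ has $e_0=B_0$ and could serve as the initial law. The next lemma replaces it by a smooth law without changing the first improvement step.

**Lemma 3.** There is a continuous law $v_0$, of class $C^\infty$ on $\mathbb R^L\setminus\{0\}$, such that $V_0(x)\le\gamma\sum_jq_jx_j^2$ and

$$\arg\min_u\{u^2+e_0(S_ux)\}=\arg\min_u\{u^2+B_0(S_ux)\}\quad\text{for all }x. \tag{17}$$

*Proof.* Write $y=(u,z)$ with $z\in\mathbb R^{L-1}$. By (15) and (M),
$$h_0(z):=\min_u\{u^2+B_0(u,z)\}=\min\{1,\rho(z)\}B_1(z).$$
For $0<\delta<1/(2L)$, consider the closed sets
$$\Gamma=\{y:u^2+B_0(y)=h_0(z)\},\qquad O=\{y:u\le0,\ u^2\ge B_1(z)+\delta|z|^2\}.$$
We have $B_0=0$ on $O$, and $\Gamma\cap O=\{0\}$.

Choose $h$ with $h(0)=0$ which, for $z\ne0$, is smooth and satisfies $|h-h_0|<\delta|z|^2$. We claim that there is a smooth function $E$ on $y\ne0$ such that

- $|E(y)-B_0(y)|<\delta|y|^2$;
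- $u^2+E(y)\ge h(z)$, with equality exactly on $\Gamma$;
- $E=0$ on $O$.

These conditions are preserved by a partition of unity, so it is enough to meet them near each $y^0=(u^0,z^0)\ne0$. If $y^0\in\Gamma$, then $z^0\neq0$, and we take $E=h(z)-u^2+\psi(y)$, where $\psi\ge0$ is smooth with zero set $\Gamma$. If $y^0\in O$, we take $E=0$. Otherwise we take the constant $B_0(y^0)+h(z^0)-h_0(z^0)$. This proves the claim. Put $E(0)=0$.

Let $D(x)=\sum_j(L+1-j)x_j^2$, and define
$$v_0(x)=-\sqrt{E(x)+2\delta|x|^2},\qquad e(x)=\frac{E(x)+2\delta D(x)}{1-2\delta L}.$$
The radicand is at least $B_0(x)+\delta|x|^2$. Hence $v_0$ has the stated regularity, and $S_{v_0(x)}x\in O$. Since $D(S_ux)=Lu^2+D(x)-|x|^2$,
$$u^2+e(S_ux)=\frac{u^2+E(S_ux)+2\delta\,(D(x)-|x|^2)}{1-2\delta L}.$$

At $u=v_0(x)$ the right side equals $e(x)$. As $e\ge0$, the inputs of $v_0$ are square summable. The state then tends to zero, and summation gives $e_0=e$. The last display now proves (17). Finally, $e_0\le B_0+C\delta|x|^2$ for small $\delta$, with $C$ independent of $\delta$. Lemma 2(b) gives the cost bound once $\delta$ is small enough. ∎

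### 4.2 Properties of the iterative control laws

Call $x$ *regular* if no $\varphi_j(x)$ is zero. Define $\tau(x)=0$ if every $\varphi_j(x)$ is positive, and otherwise
$$\tau(x)=n+1-\min\{j:\varphi_j(x)\le0\}.$$
In particular, states with $\tau=0$ are regular. Set
$$\pi(x)=\prod_{k=0}^{\tau(x)-1}\mu^{\min_{j\le n-k}\varphi_j(x)}\in(0,1],\qquad H_i(x)=\pi(x)B_{i+\tau(x)}(x),$$
$$p_i(x)=\begin{cases}-\sqrt{B_i(x)},&\tau(x)=0,\\ 0,&\tau(x)\ge1.\end{cases}$$

The definitions have the following consequences.

- If $\tau(x)=0$, then $\rho(x)>1$. If $\tau(x)\ge1$, then $\pi(x)\le\rho(x)\le1$, and $\rho(x)<1$ when $x$ is regular.
- An accepted input gives $\tau(S_ux)=n$, and hence $H_i(S_ux)=0$.
- A rejected input preserves regularity and gives $\tau(S_ux)=(\tau(x)-1)_+$. If $\tau(x)\ge1$, it also gives $\pi(x)=\rho(x)\pi(S_ux)$.

Together with (15), the last property shows that for rejected $u$,

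$$H_i(S_ux)\ge\begin{cases}\rho(x)\big(B_{i+1}(x)-u_-^2\big)_+,&\tau(x)=0,\\[2pt] \pi(x)\big(B_{i+\tau(x)}(x)-u_-^2\big)_+,&\tau(x)\ge1,\end{cases} \tag{18}$$

with equality if $u\le0$.

**Lemma 4.** Let the iteration start from the law of Lemma 3.

(a) In every run, for $i\ge1$ and regular $x$, the pair $(v_i(x),e_i(x))$ equals either $(p_i(x),H_i(x))$ or $(g(x),g(x)^2)$.

(b) In every run, if $i\ge2$ and $\tau(x)=0$, then $v_i(x)=g(x)$ when $g(x)^2<B_i(x)$, and $v_i(x)=0$ when $B_i(x)=0$.

(c) A run consisting of Borel measurable laws exists.

*Proof.* There are four steps.

(1) *Show that $(v_1,e_1)=(p_1,H_1)$ at regular states.*

Suppose first that $B_0(x)=0$, whether or not $x$ is regular. Then $B_0(S_0x)=0$, and zero is the only minimizer in (17). The same holds at all subsequent states, so $e_1(x)=0$. Thus $e_i(x)=v_i(x)=0$ for all $i\ge1$, which agrees with (a) and (b).

For the rest of the proof assume $B_0(x)>0$. By Lemma 2(a), every $u\le0$ is then rejected.

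At a regular state, (15), (17) and (M) give $v_1(x)=p_1(x)$. If $\tau(x)=0$, the successor has $B_0=0$, so $e_1(x)=B_1(x)=H_1(x)$. If $\tau(x)\ge1$, induction on $\tau$ and (18) give
$$e_1(x)=e_1(S_0x)=H_1(S_0x)=H_1(x).$$

We record one consequence. Let $x$ be regular, $u\le0$ and $y=S_ux$. For every $i\ge1$,

$$e_i(y)\le H_1(y)\le B_0(y)\le\mu B_0(x)<g(y)^2. \tag{19}$$

So the second alternative in (a) never occurs at such a state $y$.

(2) *Assuming (a) for $i$, find the possible values of $v_{i+1}(x)$ at a regular state.*

Let $C(u)=u^2+e_i(S_ux)$. If $u$ is interior to the accepted interval, then $S_ux$ is regular and $e_i(S_ux)\le H_1(S_ux)=0$. Thus $C(u)=u^2$ in the interior, and $C(u)\ge u^2$ at the endpoints. The infimum over accepted inputs is therefore $g(x)^2$. It can be attained only at $u=g(x)$, and only if $e_i(S_{g(x)}x)=0$.

For rejected inputs, put
$$M=\begin{cases}B_{i+1}(x),&\tau(x)=0,\\ H_i(x),&\tau(x)\ge1,\end{cases}$$
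so that $M\le B_0(x)$. If the second alternative in (a) holds at $S_ux$, then $C(u)>M$ by Lemma 2(a). If the first holds, then (18) and (M) give $C(u)\ge M$, with equality only at $u=p_{i+1}(x)$. By (19), the first alternative does hold for this input, so $C(p_{i+1}(x))=M$.

In a run the minimum of $C$ is attained. Hence $v_{i+1}(x)=p_{i+1}(x)$ if $M<g(x)^2$, and $v_{i+1}(x)=g(x)$ if $M>g(x)^2$. In the case of equality it is one of these two values. This yields (b) for $i+1$.

(3) *Show that (a) holds for $i+1$.*

If $v_{i+1}(x)=g(x)$, the successor has $e_i=0$, so $e_{i+1}(x)=g(x)^2$.

If $v_{i+1}(x)=p_{i+1}(x)$ and $\tau(x)=0$, the successor again has $e_i=0$. Thus $e_{i+1}(x)=B_{i+1}(x)=H_{i+1}(x)$.

If $v_{i+1}(x)=0$ and $\tau(x)\ge1$, induction on $\tau$, together with (19) and (18), gives
$$e_{i+1}(x)=e_{i+1}(S_0x)=H_{i+1}(S_0x)=H_{i+1}(x).$$
This completes the induction on $i$.

(4) *Show that a run exists.*

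At every state, define $v_1=p_1$. For $i\ge1$, define $v_{i+1}(x)=p_{i+1}(x)$ if $M\le g(x)^2$, and $v_{i+1}(x)=g(x)$ otherwise. These laws are Borel measurable.

Repeat steps (1)–(3) for these laws, now on all states. Regularity was used in two places. It gave uniqueness in (M), which is no longer needed, since zero remains a minimizer when $\alpha=1$. It also limited the identity $e_i(S_ux)=0$ to the interior of the accepted interval. Now $e_1=H_1$ everywhere, so this identity holds at the endpoints too. Both candidate minima are therefore attained, and the chosen laws satisfy (11) at every state. ∎

### 4.3 Divergence under arbitrarily small errors

**Theorem 3.** Let $\gamma>1$, $N\ge2$ and $1<\lambda<\sigma_N$. There is a controllable single-input linear system of dimension $3(N+1)$, with utility $|x|^2+u^2$ and optimal law $u^*=0$, and there is an initial law $v_0$, smooth away from the origin, such that Assumption 1 and the following statements hold.

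(a) A run of Borel measurable laws exists.

(b) In every run, $\chi(v_i)\ge\lambda$ for all $2\le i\le N$.

(c) In every run of Borel measurable laws, let $2\le i\le N$. Let the errors in (3) be independent and uniform on $[-\varepsilon,\varepsilon]$. Then, for every $\varepsilon>0$ and every initial state, the closed loop of $v_i$ satisfies
$$\lim_{k\to\infty}|x(k)|^{1/k}=\lambda\quad\text{with probability one.}$$

*Proof.* Use the system (10), the weights of Lemma 2 and the law of Lemma 3. In the variables $\sqrt{q_j}\,x_j$ and $\sqrt r\,u$, the utility has the required form and Assumption 1 holds. The conclusions are invariant under this rescaling, so we keep the variables of (10).

Part (a) is Lemma 4(c). Fix a run and $2\le i\le N$. The rest of the proof has four steps.

(1) *Show that there is a cone on which $v_i$ acts as an unstable linear law, and prove (b).*

Define the open cone
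$$K=\big\{x:\ (\lambda/\mu)|x_{j+1}|<x_j<\lambda\mu|x_{j+1}|\ \text{ for }j=1,\dots,n\big\}.$$
On $K$ we have $g(x)=\lambda x_1$ and $a_0(x)\ge\mu^{1-n}x_1$. Since $i<n$, equation (14) gives $B_i(x)>g(x)^2$. By Lemma 4(b),

$$v_i(x)=g(x)=\lambda x_1\qquad\text{if }x\in K\text{ and }\tau(x)=0. \tag{20}$$

Put $\kappa=\lambda(1-1/\mu)$. Call an error $d$ *good* at $x$ if $|d|<\kappa|x_1|$ and $d\notin[0,w(x)]$.

Suppose that $\tau(x)=0$, $v_i(x)=g(x)$, and $d$ is good. Then the applied input $u=g(x)+d$ is rejected, so $\tau(S_ux)=0$. Also $u>(\lambda/\mu)|x_1|$, where $\lambda/\mu>1$. If $x\in K$, then in addition $u<\lambda(2-1/\mu)x_1\le\lambda\mu x_1$, so $S_ux\in K$.

Take $x_j(0)=\nu^{-j}$ with $\lambda/\mu<\nu<\lambda$. This state lies in $K$. It has $\tau=0$, because $x_j<\lambda x_{j+1}$. For small $\varepsilon$, the constant error $-\varepsilon$ is good at all times, so
$$x_1(k+1)=\lambda x_1(k)-\varepsilon .$$
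Letting $\varepsilon\downarrow0$ proves (b).

(2) *Show that good errors persist with positive probability.*

Now let the errors be random. Let $Z$ be the event in (c), and let $\mathbb P_x$ denote the distribution of the Markov chain started at $x$.

If $|x_1|\ge s>0$, the error is good with probability at least $\min\{\kappa s,\varepsilon\}/(2\varepsilon)$. If also $\kappa s\ge\varepsilon$, this probability is at least $1-\eta/(2\varepsilon s^2)$. Let $\beta(s)>0$ be the better of the applicable bounds. Then
$$\Pi(s):=\prod_{k\ge0}\beta\big(s(\lambda/\mu)^k\big)>0 .$$
From a state with $\tau=0$ and $|x_1|\ge s$, with probability at least $\Pi(s)$, the errors are good for as long as $v_i=g$ along the trajectory.

If this continues forever, then $x_1(k)\to\infty$. After $n$ steps we also have $x_1>(\lambda/\mu)^n|x_{n+1}|$, so $g=\lambda x_1$. Hence $x_1(k+1)/x_1(k)\to\lambda$, and $Z$ occurs. In particular, step (1) gives

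$$\mathbb P_x(Z)\ge\Pi(s)\qquad\text{if }x\in K,\ \tau(x)=0,\ x_1\ge s. \tag{21}$$

(3) *Show that $\mathbb P_x(Z)\ge p_*$ whenever $\tau(x)=0$ and $v_i(x)=-\sqrt{B_i(x)}$, with $p_*>0$ independent of $x$.*

With probability $1/2$ the first error is negative. By (15), the successor then has $\tau=0$ and $B_i=0$. Number the following errors $d_0,\dots,d_n$, and require
$$-\varepsilon\lambda^{-n}<d_0<-\tfrac12\varepsilon\lambda^{-n},\qquad (\lambda/\mu)|d_{j-1}|<d_j<\lambda|d_{j-1}|\quad(1\le j\le n).$$
This event has a positive probability that does not depend on the state.

On this event, the applied inputs are the errors themselves. Indeed, $v_i=0$ as long as $\tau=B_i=0$, by Lemma 4(b). Each $d_j$ is smaller than the current value of $g$, so $\tau$ remains zero. By (14), $B_i$ remains zero while the negative entry $d_0$ is among the first $n$ coordinates.

After $d_n$ has been applied, the state lies in $K$, with $\tau=0$ and $x_1>\varepsilon/(2\mu^n)$. The claim follows from (21).

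(4) *Show that $\mathbb P_x(Z)=1$ for every $x$.*

The errors have a density, so after $n$ steps the state is regular with probability one. At regular states $v_i\le g$, by Lemma 4(a), so a negative error produces a rejected input. With probability $2^{-n}$ the next $n$ errors are negative, and then $\tau=0$.

At the resulting state, either step (3) applies or $v_i=g$. In the second case, with probability at least $1/4$, the error satisfies $d<0$ and $|g+d|\ge\varepsilon/4$. By step (2), with further probability at least $\Pi(\varepsilon/4)$, either $Z$ occurs or the trajectory reaches a state covered by step (3). The strong Markov property gives
$$\mathbb P_x(Z)\ge2^{-n-2}\,\Pi(\varepsilon/4)\,p_*>0\qquad\text{for all }x .$$

The event $Z$ is invariant under time shifts. Its conditional probability given the first $k$ steps is therefore $\mathbb P_{x(k)}(Z)$, which is bounded away from zero. By Lévy's zero–one law, this conditional probability converges almost surely to the indicator of $Z$. Hence $Z$ has probability one. ∎

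Theorems 1 and 3, with $N=i$, give the exact worst case.

**Corollary 1.** Let $2\le i<N_\gamma-1$. The supremum of $\chi(v_i)$ over all problems, initial laws and runs satisfying Assumption 1 with the given $\gamma$, in all dimensions, equals $\sigma_i$. The supremum over single-input LQ problems is the same. For $i\le1$ and for $i>N_\gamma-1$, every such run has $\chi(v_i)<1$.

By (7), the almost sure rates in Theorem 3(c) are also best possible: in an LQ problem, bounded errors cannot produce a growth rate above $\max\{1,\sigma_i\}$.

**Remark 1.** The laws $v_2,\dots,v_N$ in Theorem 3 are discontinuous. Otherwise they would satisfy Assumption 1 as initial laws, and Theorem 1 would give $\chi\le\sqrt\theta$. Thus the continuity included in the admissibility claim of [2, Theorem 3] fails even for LQ problems. The error-free stability (6) remains valid.

**Remark 2.** In [2], the networks are trained on randomly chosen points. In the coordinates of (10), a uniform sample from $[-1,1]^L$ has $\tau>0$ with probability at most $n\eta/2$. The parameter $\eta$ can be made arbitrarily small without changing the plant or $\gamma$. By (20), for a training set of any prescribed size, we can therefore arrange that with probability arbitrarily close to one, every training target in $K$ lies exactly on the unstable law $u=\lambda x_1$.

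## 5 Numerical examples

The numbers below are evaluations of the proved formulas.

### 5.1 Example 1

Let $\gamma=10$ and $N=2$, so that $\sigma_2\approx1.822$. Take $\lambda=1.5$. The reference weights are $(0.6,\,0.54,\,0.81)$, and $\bar P_1=1.95$. The choice $\mu=1.05$ satisfies (13), since
$$\mu^{15}\approx2.08<2.25,\qquad \mu^9\lambda^2\bar P_1\approx6.81<7.29 .$$

The resulting plant has dimension nine. Without errors, the second iterate gives $|x(k)|^2\le10\cdot0.9^k|x(0)|^2$. With uniform actuator noise of any positive amplitude, it gives $|x(k)|^{1/k}\to1.5$ almost surely, even from the origin. On the same plant, every law produced by value iteration from zero is the optimal law $u=0$.

### 5.2 Example 2

Let $\gamma=100$. The table compares the growth factors over LQ problems.

| Iteration $i$ | 2 | 10 | 100 | 200 |
|---|---|---|---|---|
| Policy iteration, exact worst case $\sigma_i$ | 5.773 | 3.076 | 1.246 | 1.068 |
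| Value iteration, upper bound $\hat\sigma_i$ | 5.049 | 1.845 | 1.022 | 0.998 |

By (9), every value iteration law with $i\ge172$ is stabilizing. In contrast, $N_\gamma\approx458.2$. So there is a single LQ problem and initial law for which all of $v_2,\dots,v_{457}$ diverge almost surely under arbitrarily small noise. By (7), the closed loops of policy iteration are input-to-state stable from $i=458$ on.

## 6 Conclusion and future work

Under Assumption 1, the worst-case growth factor of the $i$th policy iterate under vanishing actuator errors is exactly $\sqrt{\theta/(1-\theta^{i+1})}$ for $2\le i<N_\gamma-1$. Linear quadratic problems already realize this worst case. Within this range, the stability theorem of [2] cannot be strengthened to guarantee any positive error tolerance for an arbitrary admissible initial law.

The construction uses a dimension proportional to the number of iterations and an initial law that is not smooth at the origin. Some nonlinearity is necessary, since in an LQ problem a linear initial law produces stable linear iterates. It remains open to find the exact rates in a fixed dimension, the exact decay rates after the threshold, and the largest natural class of initial laws for which every iterate has a positive margin.
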